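# The Convergent Evaluation Lengths of Modified Policy Iteration for Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

For a fixed two-person zero-sum discounted Markov game, we study the set of numbers $m$ of evaluation steps for which the modified Newton–Raphson procedure of *Ohno and Zdrzałka* converges from every starting point, under every choice of optimal strategies. For each discount factor outside a countable subset of $[1/3,\sqrt2-1]$, we determine all the sets that occur. Such a set contains every $m$ satisfying the Ohno–Zdrzałka condition, and if it contains $m=\infty$, it contains all large $m$. There is no other restriction, even for games with seven states (and real data). With two states, convergence for large finite $m$ depends only on the parity of $m$. If one of the two states is absorbing, the set is an initial segment.

## 1. Introduction and Notation

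This paper concerns the parameter $m$ of algorithm B′ of *Ohno and Zdrzałka* [5] for Markov games with finitely many states and actions. An iteration of this algorithm solves one matrix game per state, freezes the strategies of both players, and performs $m$ further evaluation steps. The case $m=\infty$ is the Newton–Raphson procedure of *Pollatschek and Avi-Itzhak* [6].

For one game and one starting point, Table 1 of [5] shows convergence for $m=1,2,3,4$ and oscillation for $m=\infty$. How to choose $m$ is left open there. The table suggests that each game tolerates a certain number of evaluation steps, so that lowering $m$ is always safe. We ask: *which sets can be the set of all $m$ for which the algorithm converges on a given game?*

Section 3 shows that global convergence of the Newton–Raphson procedure forces global convergence of B′ for all large $m$. Section 4 confirms the picture suggested by the table for games of the type tabulated, with two states of which one is absorbing. Section 5 contains the main result, which shows that this picture fails completely in general. For instance, for every discount factor above $\sqrt2-1$ there is a seven-state game on which B′ is globally convergent exactly when $m$ is a prime.

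The states are $1,\dots,N$. If in state $i$ the maximizer $P_1$ uses action $k$ and the minimizer $P_2$ uses action $l$, the reward is $r_i^{kl}$ and the next state is $j$ with probability $p_{ij}^{kl}$. These data are real numbers, and the discount factor satisfies $0<\beta<1$. With $v\in R^N$ we associate the $N$ matrix games with entries

$$r_i^{kl}+\beta\sum_j p_{ij}^{kl}\,v(j).$$

The vector of their values is $Uv$, and $X(v)$, $Y(v)$ are the sets of stationary strategies of $P_1$, $P_2$ that are optimal in all of them. The vector of their expected payoffs under strategies $f,g$ is $L(f,g)v$. Both $U$ and $L(f,g)$ are $\beta$-contractions in the maximum norm. The fixed point $v_\beta$ of $U$ is the value of the game (*Shapley* [10]). The sets $X(v)\times Y(v)$ are nonempty, compact and convex, and their graph is closed. We write $\mathrm{Val}\,A$ for the value of a matrix game $A$.

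Let $\overline{\mathbb N}=\{1,2,\dots,\infty\}$. A *run* with parameters $m_n\in\overline{\mathbb N}$ is any sequence such that

$$v_{n+1}=L(f_{n+1},g_{n+1})^{m_n+1}v_n,\qquad (f_{n+1},g_{n+1})\in X(v_n)\times Y(v_n).$$

Here $L^\infty v$ is the fixed point of $L$, and $q^\infty=0$ for $|q|<1$. The *convergence set* $C(\Gamma)$ of a game $\Gamma$ consists of those $m\in\overline{\mathbb N}$ for which every run with $m_n\equiv m$ converges to $v_\beta$. Finally, we put

$$S_m(q)=1+q+\dots+q^m=\frac{1-q^{m+1}}{1-q},\qquad |q|<1 .$$

## 2. Earlier Results on the Number of Evaluation Steps

**a) One frozen player.** *Van der Wal* [12] froze only $P_2$ and let $P_1$ optimize in every evaluation step. By Theorem 2 of [5], this method converges for every $m$ and every starting point. The same holds for modified policy iteration in Markov decision processes. There $m$ affects only the speed, though not monotonically, as an example of *Van der Wal and Van Nunen* shows (see [8, Section 6.5]).

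**b) Two frozen players.** *Ohno and Zdrzałka* [5, Theorem 1 and Corollary] proved that $m\in C(\Gamma)$ for every game if $1-3\beta+\beta^{m+1}+\beta^{m+2}>0$. An equivalent form is

$$(1+\beta)\,S_m(\beta)<2. \tag{1}$$

Equality holds in (1) for exactly one discount factor $\beta_m$, and

$$\sqrt2-1=\beta_1>\beta_2>\dots>\beta_\infty=1/3 .$$

Games with $\infty\notin C(\Gamma)$ were given by *Van der Wal* [12]. *Condon* [2] showed that the corresponding procedure can also fail in stochastic games of perfect information.

**c) Safeguarded variants.** *Filar and Tolwinski* [4] added a line search. *Badger, Huang and Petrik* [1] showed that this can fail, and obtained a convergent method by monitoring the residual. *Winnicki and Srikant* [14] obtained convergence by inserting sufficiently many applications of $U$ between the evaluations.

The results in b) give either a guarantee for all games or a single failure, and those in c) change the algorithm. We know of no earlier description of the possible sets $C(\Gamma)$.

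## 3. Algorithm B′: Large Values of m

We need a neighbourhood of $v_\beta$ in which the algorithm converges for all $m$ at once. The following estimate is of the type familiar from nonsmooth Newton methods (*Qi and Sun* [9]). It does not require the optimal strategies to be unique.

**LEMMA 1.** *There is a constant $K$ such that, for all $v$ sufficiently close to $v_\beta$ and all $(f,g)\in X(v)\times Y(v)$,*

$$\|L(f,g)v_\beta-v_\beta\|\le K\|v-v_\beta\|^2 .$$

Proof: Fix a state. Let $A$ be its matrix at $v_\beta$, and put $\gamma=\mathrm{Val}\,A$ and $\varepsilon=\|v-v_\beta\|$. Denote the two mixed actions in this state again by $f,g$, and their supports by $I,J$. Consider the following linear equations for vectors $f^*,g^*$ vanishing outside $I,J$:

$$\sum_k f^*_k=\sum_l g^*_l=1,\qquad (Ag^*)_k=\gamma\ \ (k\in I),\qquad (f^*A)_l=\gamma\ \ (l\in J).$$

The entries and the value of the matrix at $v$ differ from those of $A$ by at most $\varepsilon$. Hence $(f,g)$ satisfies these equations up to $2\varepsilon$.

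There are finitely many pairs $I,J$, and the residual of an inconsistent linear system is bounded away from zero. For small $\varepsilon$ the system is therefore consistent, and it has a solution within $O(\varepsilon)$ of $(f,g)$, uniformly in $I,J$. Since $fAg^*=f^*Ag=f^*Ag^*=\gamma$, we get

$$fAg-\gamma=(f-f^*)A(g-g^*)=O(\varepsilon^2).\qquad ■$$

For every $L=L(f,g)$ and $m\in\overline{\mathbb N}$, the contraction property gives

$$\|L^{m+1}v-v_\beta\|\le\beta^{m+1}\|v-v_\beta\|+\frac{\|Lv_\beta-v_\beta\|}{1-\beta}.$$

As $\beta^{m+1}\le\beta^2<\beta$, Lemma 1 has two consequences.

(i) There is a ball $B$ centred at $v_\beta$ in which every iteration, whatever its parameter, multiplies the distance to $v_\beta$ by at most $\beta$.

(ii) A run converges to $v_\beta$ if its strategies satisfy $(f_{n+1},g_{n+1})\in X(v_n')\times Y(v_n')$ for some sequence $v_n'\to v_\beta$.

**THEOREM 1.** *If $\infty\in C(\Gamma)$, there is a finite $m^*$ such that every run with all $m_n\ge m^*$ converges to $v_\beta$. In particular, $C(\Gamma)$ contains all $m\ge m^*$.*

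Proof: Suppose that for each integer $k$ some run $(v_n^k)$ with all parameters at least $k$ does not converge to $v_\beta$. By (i), it never enters $B$. Let $R$ bound the absolute values of the rewards. Since $\|Lv\|\le R+\beta\|v\|$, we may discard initial terms and assume that $\|v_n^k\|\le R/(1-\beta)+1$ for all $n$.

By a diagonal argument, along a subsequence of $k$ the vectors $v_n^k$ and the strategies used at them converge for each $n$. The limiting strategies are optimal at the limiting vectors. Moreover, $v^k_{n+1}$ is within $O(\beta^k)$ of the fixed point of $L(f^k_{n+1},g^k_{n+1})$, and this fixed point depends continuously on the strategies. The limit is thus a run with $m=\infty$ that avoids the interior of $B$. This contradicts $\infty\in C(\Gamma)$. ■

## 4. Algorithm B′: Games with Two States

Let $N=2$. Adding a constant to $v$ does not change the optimal strategies, so they depend only on

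$$x=(v-v_\beta)(1)-(v-v_\beta)(2).$$

By (ii), a run converges to $v_\beta$ if and only if $x_n\to0$. Let $\phi(x)$ be the same coordinate of $Uv$. Taking $v=v_\beta+(x/2,-x/2)$ shows that $|\phi(x)|\le\beta|x|$. Hence the continuous function $h(x)=x-\phi(x)$ has the sign of $x$.

For an optimal pair $(f,g)$ at $x$, the operator $L(f,g)$ acts on this coordinate by $y\mapsto\phi(x)+q(y-x)$. Here $q=\beta(p_{11}-p_{21})$, with the transition probabilities taken under $(f,g)$. The slopes obtained in this way form a compact interval $Q(x)$. The possible successors of $x$ therefore form the compact interval

$$F_m(x)=\{x-h(x)S_m(q):\ q\in Q(x)\}.$$

Part (a) below adapts to this set-valued map the theorem of *Coppel* [3], by which all orbits of a continuous self-map of a compact interval converge if there is no cycle of period two.

**THEOREM 2.** *Let $\Gamma$ have two states.*

*(a) We have $m\notin C(\Gamma)$ if and only if there are $x<0<y$ with*

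$$\max F_m(x)\ge y,\qquad \min F_m(y)\le x. \tag{2}$$

*In this case $F_m$ has a cycle of period two.*

*(b) For all sufficiently large finite $m$, we have $m\in C(\Gamma)$ if and only if $m+2\in C(\Gamma)$.*

*(c) If one state is absorbing and $m\in C(\Gamma)$, then every run with all $m_n\le m$ converges to $v_\beta$. In particular, $C(\Gamma)$ is an initial segment of $\overline{\mathbb N}$.*

Proof: Consider a run, with arbitrary parameters, for which $x_n\not\to0$. It is bounded. Put $\underline x=\liminf x_n$ and $\overline x=\limsup x_n$.

Suppose that $\overline x>0$. Choose a subsequence along which $x_{n+1}\to\overline x$, while $x_n$, the slopes and the parameters converge, the last of these in $\overline{\mathbb N}$. We obtain $\overline x\in F_{m'}(x)$ for some $x\in[\underline x,\overline x]$ and some $m'$. Since $S_{m'}>0$, a positive point has only smaller successors, and $F_{m'}(0)=\{0\}$. Hence $x<0$, and so $\underline x<0$.

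Symmetrically, $\underline x<0$ gives $\underline x\in F_{m''}(y)$ for some $y\in(0,\overline x]$ and some $m''$. At least one of the inequalities $\overline x>0$, $\underline x<0$ holds, so both do. If $m_n\equiv m$, this proves (2). If a state is absorbing, all slopes are nonnegative and $S_m(q)$ is nondecreasing in $m$. Then (2) follows already from $m_n\le m$.

Conversely, assume (2). The map $F=F_m$ is locally bounded and has a closed graph and interval values. It therefore maps intervals onto intervals, and $F^2=F\circ F$ has the same properties. Since $F(0)=\{0\}$, some $y_1\in(0,y]$ satisfies $x\in F(y_1)$. Thus $\max F^2(y_1)\ge y_1$. By (i), $\min F^2(y_0)<y_0$ for a small $y_0\in(0,y_1)$.

The closed sets $\{t:\max F^2(t)\ge t\}$ and $\{t:\min F^2(t)\le t\}$ both meet $[y_0,y_1]$, and together they cover it. They have a common point $t$ there, and $t\in F^2(t)$. As $t\notin F(t)$, this is a cycle of period two. Parts (a) and (c) follow.

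For (b) we use the theorem of *Wilkie* [13]: a subset of the real line that is first-order definable, with real parameters, in the ordered real field with exponentiation is a finite union of points and intervals. The graphs of $h$ and $Q$ are semialgebraic. Also, $q^{m+1}$ equals $|q|^{m+1}$ for odd $m$ and $q|q|^m$ for even $m$. Substituting either expression in the criterion (2) gives a definable condition on a real variable $m$. Its truth value is eventually constant. ■

*Example 1.* The game of *Van der Wal* [12] tabulated in [5] has an absorbing state 2 with reward zero. In state 1 the rows of the reward matrix are $(3,6)$ and $(2,1)$. The play stays in state 1 with probability $1/3$ under the action pair $(1,2)$, and with probability one otherwise.

For $\beta=3/4$ we have $v_\beta=(8,0)$. Further, $\phi(x)=x/4$ for $|x|\le2$, and $\phi(x)=3x/4\mp1$ for $\pm x\ge2$. Points with $|x|<2$ do not change sign. With $t=(3/4)^{m+1}$, we have $\min F_m(y)=-4+t(y+4)$ for $y\ge2$, and symmetrically for $x\le-2$. Hence (2) holds exactly when $t\le1/3$, and

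$$C(\Gamma)=\{1,2\}.$$

The convergence reported in [5] for $m=3,4$ thus depends on the starting point. For $m=3$, the values $v(1)=8\pm700/337$, $v(2)=0$ form a cycle.

*Example 2.* Both conclusions of (c) can fail without an absorbing state. Let $P_2$ move in state 1 and $P_1$ in state 2. The player to move either passes to the other state free of charge, or pays $\beta$ to the opponent and stays. Then $v_\beta=0$ and $\phi(x)=\min\{-\beta x,\ \beta x+2\beta\}$.

Put $t=\beta^{m+1}$ and $c=2\beta/(1-\beta)$. For $x>-1$ the only successor is $(-\beta)^{m+1}x$. For $x\le-1$ the largest successor is $c+t(x-c)$. Hence (2) holds exactly when $m$ is finite and even and $t\,(c-t(1+c))\ge1$.

For $\beta=3/4$, the algorithm fails precisely for $m=2$ and $m=4$. For $\beta=2/3$ we have $t(4-5t)\le4/5$, so $C(\Gamma)=\overline{\mathbb N}$. Nevertheless, for this $\beta$ the parameters $5,2,5,2,\dots$ produce a cycle from $x=-4\beta^3(1-\beta^6)/(1+\beta^9)\approx-1.054$.

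## 5. Algorithm B′: Games with Seven States

We now construct a game with a prescribed convergence set. Its iterates can sustain an oscillation. While the oscillation lasts, it measures $m$ and drives a scalar recursion, and this recursion decides whether the oscillation is switched off.

The recursion passes slowly through a bottleneck, as in the intermittency of *Pomeau and Manneville* [7]. The idea of storing an arbitrary set in one real coefficient is known from analog computation (*Siegelmann and Sontag* [11]).

Let $0<\kappa\le10^{-3}$, and put

$$\eta=\kappa/6,\qquad t_m=\frac{2\kappa^m}{1+\kappa^{m+1}},\qquad t_\infty=0 .$$

For $s>0$ consider the sequence

$$Y_0=2-s-\eta,\qquad Y_{j+1}=2-s-1/Y_j, \tag{3}$$

stopped at the first term not exceeding $0.27$. Such a term exists because $2-1/Y\le Y$ for $Y>0$. Call $s$ *fatal* if the last term lies in $(-1/4,1/4)$, and *safe* if it is less than $-0.27$.

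**LEMMA 2.** *For every $E\subseteq\overline{\mathbb N}$ there is $a\in(0,1)$ such that $at_m$ is fatal for all finite $m\in E$ and safe for all finite $m\notin E$.*

Proof: For small $s$ write $s=2-2\cos\psi$ with $\psi>0$ small, and put $T=\pi/\psi$. The function

$$H(\nu)=\frac{\sin((\nu-1)\psi)}{\sin(\nu\psi)}=\cos\psi-\sin\psi\,\cot(\nu\psi)$$

increases on $(0,T)$. It satisfies $2-s-1/H(\nu)=H(\nu-1)$ for $1<\nu<T$, and $H(T-1)=2-s$. For fixed $\nu>0$ and $s\to0$, we have

$$H(\nu)\to1-1/\nu,\qquad H(T-\nu)\to1+1/\nu .$$

For small $s$ it follows that $Y_0=H(T-\alpha)$ with $1<\alpha<1.05$. Consequently $Y_j=H(T-\alpha-j)$ until the sequence stops.

Suppose that the fractional part of $T$ lies in $[0,0.1]$. Then one of the arguments $T-\alpha-j$ lies in $(0.95,1.1)$ and the earlier ones exceed $1.95$. For small $s$ this makes $s$ fatal. If the fractional part lies in $[0.5,0.6]$, one argument lies in $(0.45,0.6)$ and the earlier ones exceed $1.45$. Since $1-1/1.45>0.27$ and $1-1/0.6<-0.27$, a small $s$ is then safe.

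Now $T=\pi/\sqrt s+O(\sqrt s)$. Hence there is $s_0>0$ such that $s<s_0$ is fatal when the fractional part of $\pi/\sqrt s$ lies in $[0.03,0.07]$, and safe when it lies in $[0.53,0.57]$.

For $a<s_0$, the requirement on $at_m$ is therefore met when $\pi/\sqrt a$ lies in one of a family of closed intervals of length $0.04\sqrt{t_m}$, repeating with period $\sqrt{t_m}$. Since $t_m/t_{m+1}>900$, each interval for $m$ is longer than $1.2\sqrt{t_{m+1}}$ and so contains an interval for $m+1$. Start with an interval for $m=1$ so far to the right that $a<\min\{1,s_0\}$, and intersect a nested sequence. ■

The next lemma allows us to work with coefficients of either sign. Let $z=(x,w,d,y,u)$ be five real variables, with weights

$$\omega_x=1,\qquad \omega_w=2/\kappa,\qquad \omega_d=\omega_y=\omega_u=6/\kappa^2,$$

and put $\|z\|_\omega=\max_i|z_i|/\omega_i$. Suppose that each variable $i$ is assigned a matrix $A_i(z)$ whose entries are affine in $z$. If $z_j$ has coefficient $c$ in an entry of $A_i$, call $c\,\omega_j/\omega_i$ its *scaled coefficient*.

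For $i\ne x$, a *frozen form* at $z$ is an affine function $fA_i(\cdot)g$, where $(f,g)$ is optimal in $A_i(z)$. For $i=x$ it is the mean of two such functions.

**LEMMA 3.** *Let $\kappa\le b_1$ and $b_1+8\kappa<\beta$. Suppose that the coefficients of $x$ in $A_x$ are at most $b_1$ in absolute value, and all other scaled coefficients at most $\kappa$. Then there are a seven-state game with positive transition probabilities and a linear surjection $v\mapsto z$ with the following properties. The optimal strategies at $v$ depend only on $z$. Every run with parameter $m$ satisfies*

$$z_{n+1}=\Lambda_n^{m+1}z_n, \tag{4}$$

*where the components of the affine map $\Lambda_n$ are frozen forms at $z_n$. The image $z^*$ of $v_\beta$ satisfies $z_i^*=\mathrm{Val}\,A_i(z^*)$ for all $i$.*

Proof: Name the states $+,-,0,w,d,y,u$, and put

$$x=\tfrac12\big(v(+)-v(-)\big),\qquad z_j=\omega_j\big(v(j)-v(0)\big)\quad(j\ne x).$$

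Each entry of $A_i(z)/\omega_i$ has the form $r+\lambda\cdot v$, where the components of $\lambda$ sum to zero. In absolute value they are at most $b_1/2$ at the states $\pm$, at most $4\kappa$ at state $0$, and at most $\kappa$ at the other four states.

These bounds add up to $b_1+8\kappa<\beta$. We can therefore choose a probability vector $\bar p$ such that $\beta\bar p$ exceeds them componentwise. All the vectors $\bar p\pm\lambda/\beta$ are then positive probability vectors.

Using them as transition laws, with rewards $\pm r$, we obtain a game whose matrices at $v$ are

$$\beta\bar p\cdot v+A_x(z),\qquad \beta\bar p\cdot v-A_x(z)^{T},\qquad \beta\bar p\cdot v,\qquad \beta\bar p\cdot v+A_j(z)/\omega_j$$

in the states $+$, $-$, $0$ and $j\in\{w,d,y,u\}$, respectively. The common term does not affect the strategies and cancels in $z$. The optimal pairs in state $-$ are those of $A_x(z)$ with the players exchanged. All the assertions follow. ■

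Two of our matrices will be given by expressions $\max_G\min_{\ell\in G}\ell(z)$, where $G$ ranges over finitely many finite groups of affine functions. The rows of the matrix are the groups. A column selects one member from each group, and an entry is the member that its column selects from its row. The value of this matrix is the displayed expression.

Call a member of a group *active* at $z$ if it is minimal in that group and equals the value. An optimal strategy of $P_1$ uses only groups whose minimum equals the value. All entries in these rows are at least the value, and under an optimal pair their mean equals it. Thus *every frozen form of such a matrix is a convex combination of active members.*

**THEOREM 3.** *Let $0<\beta<1$, and let $E\subseteq\overline{\mathbb N}$ satisfy the following conditions.*

*(A) $E$ contains every $m$ with $(1+\beta)S_m(\beta)\le2$.*

*(B) If $\infty\in E$, then $E$ contains all but finitely many positive integers.*

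*Then there is a game $\Gamma$ with seven states, positive transition probabilities and discount factor $\beta$ such that $C(\Gamma)=E$. Moreover, for each $m\notin E$ there is a nonempty open set of starting points from which no run with parameter $m$ converges.*

Proof: If $E=\overline{\mathbb N}$, take a game in which the players have one action each in every state. Otherwise, by (A), there is a least $m_0$ with $(1+\beta)S_{m_0}(\beta)>2$. It is finite, and every $m\notin E$ satisfies $m\ge m_0$.

*Step 1. The game.* Choose $0<b<b_1<\min\{\beta,1/2\}$ with

$$(1+b)\,S_{m_0}(b_1)>2. \tag{5}$$

This is possible by continuity; for $\beta>1/2$ use $m_0=1$ and $(3/2)^2>2$. Choose $\kappa\le10^{-3}$ with $0<\kappa\le b_1$ and $b_1+8\kappa<\beta$, and take $a$ from Lemma 2.

Four of the matrices are

$$A_w=\max\{-1,\ \min\{1,-2x\}\},\qquad A_d=\kappa d+(1-\kappa)w,$$

$$A_u(\sigma,\tau)=\eta\sigma(\tau y-1)+\tau\,\frac{1-w}2,\qquad \sigma=\pm1,\quad\tau\in\{0,6\},$$

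$$A_y(\sigma,\tau)=\eta\sigma\big(\tau-2+u+a(d-w)\big)+\tau\,\frac{1+w}2,\qquad \sigma=\pm1,\quad\tau=\pm4 .$$

Here $\sigma$ is the action of $P_1$ and $\tau$ that of $P_2$.

To define $A_x$, put $Z=18/(\kappa^2(1-\beta))$ and $\varepsilon=\kappa/Z$. If $\infty\notin E$, let $\chi(z)=1$ and $\theta=0.02$. If $\infty\in E$, let

$$t_*=\min_{m\notin E}t_m,\qquad \chi(z)=w-d-t_*/2,\qquad \theta=t_*/4 .$$

By (B), $0<\theta\le0.02$ in both cases.

For each $k$ in a finite set $J\subseteq\{m_0,\dots,\infty\}$, specified below, we take a centre $\xi_k\in(0.99,1.01)$ and a height $\delta_k>0$ with $2\delta_k\le\varepsilon\theta$. We define slopes $q_k^\pm\in(0,b_1)$ by

$$\big((1+b)\xi_k\mp\delta_k\big)\,S_k(q_k^\pm)=2\xi_k. \tag{6}$$

For small $\delta_k$ they exist, by (5) and $1+b<2$. Put

$$\ell_k^\pm=-bx+\delta_k+(b+q_k^\pm)(x\mp\xi_k),\qquad \bar\ell_k^\pm=-bx+2\delta_k-(b_1-b)(x\mp\xi_k).$$

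The matrix $A_x$ is the max–min matrix of the group $\{-bx\}$ and, for each $k\in J$, of the three groups

$$\{\ell_k^-,\ \bar\ell_k^-\},\qquad \{\ell_k^+,\ \bar\ell_k^+,\ -bx+\varepsilon(\iota y-\tfrac14),\ -bx+\varepsilon\chi(z)\}\quad(\iota=\pm1).$$

Call the intervals $\pm\xi_k+[-\delta_k/b,\ 2\delta_k/(b_1-b)]$ the positive and negative *windows* of $k$. Their subintervals $|x\mp\xi_k|<\delta_k/2$ are the *cores*. We choose distinct centres and small heights, so that all windows are disjoint and lie in $0.99\le|x|\le1.01$.

If $\infty\in E$, take $J=\overline{\mathbb N}\setminus E$. If $\infty\notin E$, first construct the windows of $k=\infty$, leaving room for others. Then choose a finite $m_1$ with $3\cdot2^{-m_1}<\delta_\infty/2$, and take $J=\{\infty\}\cup\{k:m_0\le k<m_1\}$.

The definitions give three properties of $A_x$.

(P1) Always $0\le\mathrm{Val}\,A_x(z)+bx\le2\max_k\delta_k\le0.01$.

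(P2) Only $-bx$ is active if $x$ lies in no window. The same holds if $x$ lies in a positive window and either $|y|<1/4$ or $\chi(z)<0$.

(P3) Only $\ell_k^-$ is active in the negative core of $k$. Only $\ell_k^+$ is active in the positive core, provided that $|y|>0.27$ and $\chi(z)>\theta$.

For (P3), note that in a core $\ell_k^\pm+bx$ lies in $(\delta_k/2,\,3\delta_k/2)$. The other members of the group exceed $-bx+3\delta_k/2$ there, if we take $\iota=\operatorname{sgn}y$ in the positive case.

The coefficients of $x$ in $A_x$ are $-b$, $-b_1$ and $q_k^\pm$. All other scaled coefficients are at most $\kappa$ in absolute value, because

$$\varepsilon\omega_j\le\kappa,\qquad 2/\omega_w=3\omega_w/\omega_y=6\eta=\kappa,\qquad a<1 .$$

Let $\Gamma$ be the game supplied by Lemma 3.

*Step 2. Every run converges or eventually alternates between windows.* Fix $m$ and a run. The constant terms in $A_i$ are at most $2\omega_i$ in absolute value, so $\|\Lambda_nz\|_\omega\le2+\beta\|z\|_\omega$. After discarding finitely many iterations, all intermediate vectors $\Lambda_n^jz_n$, $0\le j\le m+1$, have norm at most $3/(1-\beta)$. All their coordinates are then at most $Z$ in absolute value.

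If only $-bx$ is active at $z_n$, then

$$x_{n+1}=(-b)^{m+1}x_n,\qquad |x_{n+1}|\le|x_n|/4. \tag{7}$$

Now let $x_n$ lie in a window. At the intermediate vectors, the frozen form for $x$ differs by at most $4\varepsilon Z=4\kappa$ from $\mathrm{Val}\,A_x(z_n)+q(x-x_n)$, for some $q$ with $|q|<1/2$. Therefore

$$\big|x_{n+1}-x_n+\big(x_n-\mathrm{Val}\,A_x(z_n)\big)S_m(q)\big|\le8\kappa .$$

Here $1/2\le S_m(q)\le2$. By (P1), the number $x_n-\mathrm{Val}\,A_x(z_n)$ has the sign of $x_n$ and absolute value between $0.98$ and $1.53$. It follows that

$$-3<x_{n+1}\operatorname{sgn}x_n<0.6 .$$

Thus $x_{n+1}$ is not in a window of the same sign. If it is in no window, (7) gives $|x_{n+2}|<3/4$, and no window is visited again. So either the windows are visited only finitely often, or $x_n$ eventually alternates between positive and negative windows.

We show that in the first case the run converges. By (7), $x_n\to0$, and for large $n$ the intermediate values of $x$ are at most $|x_n|$ in absolute value. By (P1), $0\le(1+b)x^*\le0.01$, so (P2) gives $x^*=0$. Put

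$$D_n=\sup_{0\le j\le m+1}\|\Lambda_n^jz_n-z^*\|_\omega .$$

For $i\ne x$, both $\mathrm{Val}\,A_i/\omega_i$ and $(\Lambda_n\,\cdot\,)_i/\omega_i$ have Lipschitz constant at most $5\kappa$, and they agree at $z_n$. For an intermediate vector $\zeta$ we get

$$|(\Lambda_n\zeta)_i-z_i^*|/\omega_i\le5\kappa\big(\|\zeta-z_n\|_\omega+\|z_n-z^*\|_\omega\big)\le15\kappa D_n .$$

Hence $D_n\le\max\{|x_n|,\ 15\kappa D_n,\ 15\kappa D_{n-1}\}$ for large $n$, and $D_n\to0$. There are vectors $v_n'\to v_\beta$ with images $z_n$, so the run converges to $v_\beta$ by (ii).

*Step 3. What an alternating run computes.* Call $n$ a *positive time* if $x_n$ is in a positive window and $w_n=1$. Call it a *negative time* if $x_n$ is in a negative window and $w_n=-1$.

Whenever $x_n$ is in a window, the frozen form for $w$ is the constant $-\operatorname{sgn}x_n$. At a positive or negative time, therefore, the first application of $\Lambda_n$ in (4) sees $w=w_n$, and the remaining $m\ge1$ applications see $w=-w_n$. For $e_n=1-w_nd_n$, the definition of $A_d$ now gives

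$$e_{n+1}=\kappa^m(2-\kappa e_n),\qquad\text{that is,}\qquad e_{n+1}-t_m=-\kappa^{m+1}(e_n-t_m). \tag{8}$$

Note that $e_n=w_n-d_n$ at positive times and $e_n=d_n-w_n$ at negative times.

Write $\bar\sigma,\bar\tau$ for the means of the mixed actions. At a positive time the payoff in $A_u(z_n)$ is $\eta\bar\sigma(\bar\tau y_n-1)$. If $y_n\ge1/4$, the unique optimal pair has $\bar\sigma=0$ and $\bar\tau=1/y_n$. The frozen form is then $\bar\tau(1-w)/2$, so $u_{n+1}=1/y_n$. If $y_n<0$, the unique optimal pair has $\bar\sigma=-1$ and $\bar\tau=0$, and the frozen form is the constant $\eta$.

At a negative time the payoff in $A_y(z_n)$ is $\eta\bar\sigma(\bar\tau-2+u_n+ae_n)$. If $|2-u_n-ae_n|<4$, the unique optimal pair has $\bar\sigma=0$ and $\bar\tau=2-u_n-ae_n$. The frozen form is $\bar\tau(1+w)/2$, so $y_{n+1}=2-u_n-ae_n$.

Consequently, if $n$ is a positive time, $n+1$ is a negative time and $|e_{n+1}|<1$, then

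$$y_{n+2}=\begin{cases}2-ae_{n+1}-1/y_n,& y_n\ge1/4,\\[2pt] 2-ae_{n+1}-\eta,& y_n<0.\end{cases} \tag{9}$$

This is the recursion (3) with $ae_{n+1}$ in place of $s$, restarted after each negative term.

*Step 4. If $m\in E$, every run converges.* By Step 2, it suffices to exclude a run that alternates forever. In such a run all late times are alternately positive and negative, and $e_n\to t_m$ by (8). By (P2) and (7),

$$|y_n|\ge1/4\quad\text{and}\quad\chi(z_n)\ge0\qquad\text{at all late positive times.} \tag{10}$$

If $m=\infty$, then $e_n=0$ and $\chi(z_n)=-t_*/2<0$ at these times, a contradiction.

If $m$ is finite, then $s=at_m$ is fatal, and (9) applies at every late positive time. While $y_n$ is positive, each application of (9) lowers it by at least $s/2$. So $y_n<0$ at infinitely many positive times $n$.

Let $Y_0,\dots,Y_{j^*}$ be the stopped sequence (3). As $n\to\infty$ through these times, $y_{n+2+2j}\to Y_j$ for $0\le j\le j^*$, by continuity. Since $|Y_{j^*}|<1/4$, this contradicts (10).

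*Step 5. If $m\notin E$, the algorithm fails on an open set.* Let $k=m$ if $m\in J$. Otherwise $m\ge m_1$, and we let $k=\infty$. An iteration with frozen form $\ell_k^\pm$ maps the corresponding core of $k$ into the opposite core. Indeed, by (6) it acts as

$$x\mapsto\mp\xi_k+(q_k^\pm)^{m+1}(x\mp\xi_k)\qquad\text{if }k=m,$$

$$x\mapsto\mp\xi_k+(q_k^\pm)^{m+1}(x\pm\xi_k)\qquad\text{if }k=\infty .$$

In the second formula the last term is less than $\delta_\infty/2$ in absolute value, by the choice of $m_1$.

For $\rho>0$, let $O_\rho$ be the set of all $z$ with $x$ in the positive core of $k$ and

$$w=1,\qquad |1-d-t_m|<\rho,\qquad y<-0.27 .$$

We claim that, for small $\rho<\theta$, every run from $O_\rho$ alternates between the cores forever.

As long as it alternates, (8) gives $|e_n-t_m|<\rho$. This implies $\chi(z_n)>\theta$ at positive times; when $\infty\in E$ we use $t_m\ge t_*$. By (P3), the alternation therefore continues as long as $|y_n|>0.27$ at positive times.

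If $m$ is finite, $s=at_m$ is safe. Let $Y_0,\dots,Y_{j^*}$ again be its sequence (3). For small $\rho$, induction using (9) shows that $y_2,y_4,\dots,y_{2j^*+2}$ are as close as we wish to these numbers. All but the last exceed $0.27$, and the last is below $-0.27$. Hence the run returns to $O_\rho$.

If $m=\infty$, then $e_n=0$ for $n\ge1$ and $y_2=2-\eta$. The map $y\mapsto2-1/y$ preserves $[1,\infty)$, so $y_n\ge1$ at all later positive times. This proves the claim.

It remains to remove the constraint $w=1$. Take a point $z^\circ$ with

$$x=-\xi_k,\qquad w=-1,\qquad d=t_m-1,\qquad u=3 .$$

Near $z^\circ$ the frozen forms for $x,w,d$ do not change. The optimal pair of $A_y(z^\circ)$ is unique, so as $z_0\to z^\circ$ all optimal pairs of $A_y(z_0)$ satisfy $\bar\sigma\to0$ and $\bar\tau\to-1-at_m$. The intermediate vectors stay bounded. Thus $w_1=1$ exactly, $x_1$ lies in the positive core, $1-d_1\to t_m$, and $y_1\to-1-at_m$.

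Every iteration from a small neighbourhood of $z^\circ$ therefore ends in $O_\rho$. The preimage of this neighbourhood under $v\mapsto z$ is the required open set. ■

Together with Theorem 1 and the sufficiency of (1), this answers the question of Section 1.

**COROLLARY.** *Suppose that $\beta$ is none of the numbers $\beta_m$, $m\in\overline{\mathbb N}$. A set $E\subseteq\overline{\mathbb N}$ is the convergence set of a game with discount factor $\beta$ if and only if it contains every $m$ satisfying (1) and has property (B). Seven states always suffice. In particular, for $\beta>\sqrt2-1$ every set of positive integers is a convergence set.*

## 6. Remarks

For $\beta>\sqrt2-1$ and general games, knowing whether B′ converges for every finite parameter but one says nothing about the remaining one. Lowering $m$ is safe in the two-state absorbing games of Theorem 2(c), and by Example 2 it need not be safe in other two-state games. The only general relation between different constant parameters is that of Theorem 1, which passes from exact evaluation to long finite evaluation.

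When $\infty\notin E$, all choices in Step 1 other than $a$ can be made independently of $E$. For $\beta>\sqrt2-1$, a single one-parameter family of games thus realizes every set of positive integers. Irrational data cannot be avoided in general, since there are only countably many games with rational data. The number of actions in the construction depends on $\beta$, and also on $E$ when $\infty\in E$.

Three points are not settled here. At an exceptional discount factor $\beta=\beta_m$, Theorem 3 requires this one value of $m$ to belong to $E$, so the sets omitting it are not classified. The least number of states for which Theorem 3 holds lies between three and seven, the lower bound coming from Theorem 2(b). Finally, the matrices $A_u$ and $A_y$ rely on mixed strategies, and the construction does not determine the convergence sets of games with perfect information.
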